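# Cluster size inference for neuroimaging data under arbitrary spatial dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Findings in neuroimaging are usually reported as clusters of suprathreshold voxels, with significance assessed by resampling or by a Gaussian field. This practice has lacked a general theory when the number $m$ of voxels far exceeds the number $n$ of subjects and the noise is neither Gaussian nor symmetric. We prove Gaussian and wild bootstrap approximations for cluster extent, cluster mass and threshold-free cluster enhancement. They hold on every graph, under arbitrary spatial dependence and for clusters of every size, with errors that depend on $m$ only through $\log m$. As a consequence, the wild bootstrap controls the family-wise error rate once the resampled images are raised by a margin of order $n^{-1/4}$, up to logarithmic factors. The exponent is optimal under our fourth-moment condition: with a margin $o(n^{-1/4})$, and in particular with the usual test, the error rate can tend to one. The results yield valid cluster inference for one-stage and two-stage empirical likelihood in moment models. The proof writes each cluster event as a connection event in a switching network and smooths it by the logarithm of an effective conductance.

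## 1. Introduction

A longitudinal imaging study is commonly analyzed by fitting a model at each voxel and then assessing the resulting image of test statistics. For the first step, Shi et al. (2011) proposed an adjusted exponentially tilted empirical likelihood (AETEL) and a spatially adaptive two-stage version (TETEL). Both require only moment conditions, since morphometric measurements are often far from Gaussian. For the second step, those authors left open how to carry out cluster size inference in such a model and whether its Type I error can be controlled.

Cluster tests are calibrated by random field theory [Friston et al. (1994)], by permutations or sign flips [Hayasaka and Nichols (2003)], or by the bootstrap [Vandekar et al. (2019)]. Random field theory starts from a smooth Gaussian model, and it can be seriously anticonservative on real data [Eklund, Nichols and Knutsson (2016)]. Permutations and sign flips are exact under exchangeability or symmetry, neither of which follows from a moment model. Without these assumptions one must rely on large-sample theory, which has two limitations.

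The first is that the justifications known to us use a central limit theorem for the whole image [see, e.g., Vandekar et al. (2019), Davenport, Thirion and Neuvial (2022)]. No such theorem holds in general when $m\gg n$. For example, let each subject's image be a random row of an $m\times m$ Hadamard matrix, with a random sign. The normalized sum $S$ has identity covariance and takes at most $(2m)^n$ values. Under any coupling with a standard Gaussian image $Z$, therefore, $P(\|S-Z\|_\infty\le1)\le(2m)^n(0.7)^m$.

The second is that the theory available for $m\gg n$ does not cover clusters. It treats maxima and rectangles [Chernozhukov, Chetverikov and Kato (2013)], for which essentially optimal rates are now known [Chernozhukov et al. (2026), Lopes and Masini (2026)]. There are extensions to order statistics and min–max statistics [Ding et al. (2025), Peccati and Turchi (2021)]. However, the existence of a cluster of $k$ voxels is a union over connected sets, whose number is exponential in $k$. Treating it as a maximum of minima costs powers of $k$, and $k$ may well exceed $n$. Nor can it be expressed by any bounded nesting of polynomially many maxima and minima [Furst, Saxe and Sipser (1984)].

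We remove both limitations. Our main tool is a high-dimensional central limit theorem for the event that two terminals of a network of threshold switches are connected. Its error depends only logarithmically on the number of switches, and rectangles are the special case of switches in series. We then show that the three standard cluster statistics are computed by networks of polynomial size. This leads to a resampling test that is valid under arbitrary spatial dependence, even when $m$ is exponential in a power of $n$.

Section 2 presents the approximation theorems and the test, and applies them to AETEL and TETEL. Section 3 shows that the margin used by the test has the optimal exponent and gives a case in which it can be omitted. Section 4 contains concluding remarks. All proofs are in the Supplement.

## 2. Model and methods

### 2.1. Cluster statistics

Let $\mathcal D$ be a set of $m$ voxels carrying an arbitrary undirected graph, such as a 3D lattice or a surface mesh. For an image $t:\mathcal D\to\mathbb R$, let $\mathcal C_h(d;t)$ be the connected component of $\{t>h\}$ containing $d$. It is empty if $t(d)\le h$.

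Fix a threshold $u\ge0$. A *cluster* is a component $\mathcal C$ of $\{t>u\}$. Its score is one of

$$|\mathcal C|,\qquad \sum_{d\in\mathcal C}\{t(d)-u\},\qquad \max_{d\in\mathcal C}\int_u^\infty|\mathcal C_h(d;t)|^a h^b\,dh\quad(a>0,\ b\ge0).$$

These are the extent, the mass [Bullmore et al. (1999)] and the threshold-free cluster enhancement (TFCE) score [Smith and Nichols (2009)]. Choose one of them, and let $W(t)$ be the largest score, with $W(t)=0$ if there is no cluster. The statistic $W$ is nondecreasing in $t$, depends only on the positive part of $t$, and cannot increase when voxels are removed.

### 2.2. Gaussian and bootstrap approximation

Let $X_1,\dots,X_n$, $n\ge3$, be independent centered images with $X_i(d)\in\mathbb R^q$. Our only condition on them is that, for some $B\ge1$,

$$n^{-1}\sum_{i=1}^nE\|X_i\|_\infty^4\le B^4.\tag{2.1}$$

Let $\xi_1,\dots,\xi_n$ be i.i.d. sub-Gaussian multipliers with mean 0 and variance 1, independent of the data. Random signs are an example. Put

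$$S=n^{-1/2}\sum_iX_i,\qquad S^*=n^{-1/2}\sum_i\xi_iX_i,\qquad Z\sim N(0,\operatorname{Cov}S).$$

We write $P^*$ and $E^*$ for probability and expectation given the data. In the next two theorems, $\mu$ and $\nu$ are any two of the following: the law of $S$, the law of $Z$, and the law of $S^*$ under $P^*$. The norm $\|\cdot\|_2$ is the $L^2$ norm over the data. Constants $C$ depend only on $q$ and the multiplier law, unless stated otherwise.

A *network* is a finite undirected multigraph with two distinct terminals, in which each edge $e$ carries a condition of the form $x_j>\tau_e$ or $-x_j>\tau_e$. A coordinate $x_j$ may appear on many edges. Let $A$ be the set of $x$ for which the terminals are joined by a path of edges whose conditions hold. Let $A^\delta$ be the corresponding set after every $\tau_e$ is lowered by $\delta$.

**Theorem 2.1.** *For every network with $N\ge1$ edges and every $\delta>0$,*

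$$\big\|\{\mu(A)-\nu(A^\delta)\}_+\big\|_2\le\frac{CB^2\log^{5/2}(3N)}{\delta^2\sqrt n}.$$

To pass to test statistics, let $\varphi_d:\mathbb R^q\to\mathbb R$ be 1-Lipschitz for the Euclidean norm, with $|\varphi_d(0)|\le2$. Write $\varphi(x)$ for the image $d\mapsto\varphi_d(x(d))$. One-sided tests correspond to $\varphi_d(y)=y$, and chi-square tests to $\varphi_d(y)=|y|$. For $0<\delta\le1$, put

$$L=\log(mn),\qquad \eta=\frac{B^2L^{5/2}}{\delta^2\sqrt n}.$$

**Theorem 2.2.** *For cluster extent, cluster mass and TFCE, and for every $c$,*

$$\Big\|\big[\mu\{x:W(\varphi(x))\ge c\}-\nu\{x:W(\varphi(x)+\delta)\ge c\}\big]_+\Big\|_2\le C\eta .$$

*The same holds with $>c$ in both events.*

The constant does not depend on the graph, the covariance, the threshold $u$ or the size $c$. Thus the cluster statistics of $S$, $S^*$ and $Z$ have nearly the same distribution up to a vanishing shift of the image, even when the images themselves cannot be coupled.

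### 2.3. A resampling test

Let $t$ be an image of test statistics, let $t^*$ be its resampled version, and let $\mathcal D_0$ be the unknown set of null voxels. For a level $\alpha\in(0,1)$ and a *margin* $\delta$, define

$$\hat c=\min\{c:P^*(W(t^*+\delta)>c)\le\alpha\}.\tag{2.2}$$

The test declares significant every cluster of $t$ whose score exceeds $\hat c$. For extent and mass, this just means thresholding the resampled images at $u-\delta$. The usual test has $\delta=0$. Small margins have been added to critical values before [Andrews and Shi (2013), Chernozhukov et al. (2022)]; here the margin is added to the image.

We require the following linearization, for some $\varphi_d$ as above with $\varphi_d(0)=0$.

**(C)** With probability at least $1-\gamma$,

$$\max_{d\in\mathcal D_0}|t(d)-\varphi_d(S(d))|\le\delta/3\quad\text{and}\quad P^*\{\|t^*-\varphi(S^*)\|_\infty>\delta/3\}\le\gamma .$$

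Let $W_0$ denote $W$ computed on the subgraph induced by $\mathcal D_0$. Let $c(\alpha,s)=\min\{c:P(W(\varphi(S)+s)>c)\le\alpha\}$ be the critical value of an oracle who knows the law of the noise.

**Theorem 2.3.** *Assume (2.1) and (C), and put $\varepsilon=\eta^{2/3}+\gamma$. Then:*

*(a) $P(W_0(t)>\hat c)\le\alpha+C\varepsilon$;*

*(b) if $2\varepsilon<\min(\alpha,1-\alpha)$, then with probability at least $1-C\varepsilon$,*

$$c(\alpha+2\varepsilon,0)\le\hat c\le c(\alpha-\varepsilon,2\delta).$$

The family-wise error rate (FWER) is the probability that some declared cluster lies entirely in $\mathcal D_0$. Such a cluster has score at most $W_0(t)$, so part (a) bounds the FWER for every configuration of null voxels. For extent, it also bounds the size of any connected set of null voxels inside a declared cluster. This is the kind of guarantee from which Goeman et al. (2023) derive true discovery proportions. Part (b) says that the test finds every cluster found by the oracle with a slightly shifted level and threshold.

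### 2.4. Application to AETEL and TETEL

Let $z_i=\{z_i(d):d\in\mathcal D\}$ be independent across subjects, and suppose that

$$E\,g(z_i(d),\theta_0(d))=0,\qquad g\in\mathbb R^r,\quad\theta_0(d)\in\Theta\subset\mathbb R^p,\quad r\ge p.$$

The null hypothesis at $d$ is $R\theta_0(d)=b_0$, where $R$ has full row rank.

We recall the statistics of Shi et al. (2011), which build on Schennach (2007) and Chen, Variyath and Abraham (2008). Write $g_i=g(z_i(d),\theta)$, and let $\bar g$ be their mean. Adjoin $g_{n+1}=-a_n\bar g$, where $a_n=\max(1,\frac12\log n)$. Let $(\hat p_i)$ minimize $\sum p_i\log p_i$ among probability vectors with $\sum_{i\le n+1}p_ig_i=0$, and set

$$\ell(\theta;d)=-\frac1{n+1}\sum_{i=1}^{n+1}\log\{(n+1)\hat p_i\},\qquad t(d)^2=2(n+1)\Big\{\min_{R\theta=b_0}\ell(\theta;d)-\min_\theta\ell(\theta;d)\Big\}.$$

This defines the AETEL statistic $t(d)\ge0$. Let $\hat\theta(d)$ be the unrestricted minimizer. TETEL repeats the construction with $g_i$ replaced by $\sum_{d'\in N(d)\cup\{d\}}\omega(d';d)g(z_i(d'),\theta)$, where $N(d)$ is a set of neighbors and

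$$\omega(d';d)=\exp\big[-2(n+1)\{\ell(\hat\theta(d');d)-\ell(\hat\theta(d);d)\}/C_n\big].$$

AETEL is the case $N(d)=\varnothing$.

Write $\bar E=n^{-1}\sum_iE$. At $\theta_0(d)$, define

$$D=\bar E\,\partial_\theta g,\quad V=\bar E\,gg^T,\quad\Sigma=(D^TV^{-1}D)^{-1},\quad G=\Sigma D^TV^{-1},\quad J=(R\Sigma R^T)^{-1/2}RG.$$

Let $N_0(d)=\{d'\in N(d)\cup\{d\}:\theta_0(d')=\theta_0(d)\}$. We assume the following for a constant $K$ and all $d$. The third assumption is needed only for TETEL.

**(A1)** The set $\Theta$ is compact and convex, and contains the ball of radius $1/K$ about $\theta_0(d)$. The function $g(z_i(d),\cdot)$ is twice continuously differentiable. It and its first two derivatives are bounded on $\Theta$ by a variable $M_i(d)$ with $Ee^{M_i(d)/K}\le2$.

**(A2)** $|\bar E\,g(z_i(d),\theta)|\ge|\theta-\theta_0(d)|/K$ on $\Theta$, and $V(d)\succeq I/K$.

**(A3)** $|N(d)|\le K$ and $1/K\le C_n\le K\log n$. Every $d'\in N(d)\setminus N_0(d)$ satisfies $|\theta_0(d')-\theta_0(d)|\ge1/K$. For all fixed $\omega\in[0,1]^{N_0(d)}$ with $\omega_d=1$, the pooled function $\sum_{d'\in N_0(d)}\omega_{d'}g(z_i(d'),\theta)$ satisfies (A2).

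The range for $C_n$ includes the choice of Shi et al. (2011). Let $J_\omega$ be the matrix $J$ of the pooled function. For $y=(y_{d'})_{d'\in N_0(d)}$, put

$$\omega_{d'}(y)=\exp\Big\{-\frac{|\Sigma(d)^{-1/2}[G(d')y_{d'}-G(d)y_d]|^2}{C_n}\Big\},\qquad\psi_d(y)=\Big|J_{\omega(y)}\sum_{d'}\omega_{d'}(y)y_{d'}\Big|.$$

For AETEL this reduces to $\psi_d(y)=|J(d)y_d|$. The resampled image is

$$t^*(d)=\hat\psi_d(\hat U^*),\qquad\hat U^*(d')=n^{-1/2}\sum_i\xi_i\,g(z_i(d'),\hat\theta(d')).$$

In $\hat\psi_d$, expectations are replaced by sample averages at the first-stage estimates. The set $N_0(d)$ is replaced by those $d'\in N(d)\cup\{d\}$ with $|\hat\theta(d')-\hat\theta(d)|\le n^{-1/4}$. Thus the adaptive weights are resampled too, and no model is refitted.

**Theorem 2.4.** *Let $B_g\ge1$ satisfy $\bar E\max_d|g(z_i(d),\theta_0(d))|^4\le B_g^4$. Put $j=5$ for AETEL under (A1)–(A2), and $j=7$ for TETEL under (A1)–(A3). Then, for every $0<\delta\le1$, the test (2.2) satisfies*

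$$\mathrm{FWER}\le\alpha+C\Big(\frac{B_g^4L^j}{n\delta^4}\Big)^{1/3}.$$

*When the ratio in parentheses is below a small constant, (C) holds with $\gamma=C/n$, so Theorem 2.3(b) applies as well. The constants may also depend on $K,p,r,R$ and $\Theta$.*

Under (A1) one may always take $B_g=CL$. Hence $\delta=n^{-1/5}$ gives asymptotic control whenever $m$ grows polynomially in $n$. Some vanishing margin works whenever $B_g^4L^j=o(n)$.

## 3. The size of the margin

In this section $W$ is the cluster extent, and $u>0$ and $\alpha$ are fixed.

### 3.1. Study I: The margin is necessary

Take $q=1$, $t=S$, $t^*=S^*$ and $\mathcal D_0=\mathcal D$, so that (C) holds exactly.

**Theorem 3.1.** *There are domains $\mathcal D\subset\mathbb Z^2$ with $m=2n^3$ for which the following hold.*

*(a) For every sequence $0\le\delta=o(n^{-1/4})$, there are i.i.d. centered images satisfying (2.1) with $B=2$ such that $\mathrm{FWER}\to1$ for every multiplier law.*

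*(b) Let $u>1$ and $0\le\delta=o(n^{-1/2})$. There are i.i.d. images with a centered unit exponential distribution at every voxel such that the sign-flipping test has $\mathrm{FWER}\to1$.*

Part (a) and Theorem 2.3 show that, under (2.1) with fixed $B$ and polynomially many voxels, the smallest valid margin is $n^{-1/4}$ up to logarithmic factors. Part (b) shows that the usual sign-flipping test can fail completely even for a fixed light-tailed noise distribution.

### 3.2. Study II: Small critical clusters

The clusters in Theorem 3.1 are large. When the critical size is moderate and the covariance is nondegenerate, no margin is needed.

**Theorem 3.2.** *Let $\varphi_d(y)=|y|$, or let $q=1$ and $\varphi_d(y)=y$. Suppose that $\operatorname{Cov}S(d)=I_q$ and $\operatorname{Cov}S\succeq\sigma^2I$ for a fixed $\sigma>0$. Let the integer $k_n$ satisfy $P(W(\varphi(Z))\ge k_n)\le\alpha$. If (C) holds for some $\delta$ with $\eta+\gamma+k_n\delta\sqrt L\to0$, then the test with zero margin has $\limsup\mathrm{FWER}\le\alpha$.*

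For AETEL, such a $\delta$ exists whenever $k_n^4B_g^4L^7=o(n)$.

## 4. Discussion

We have shown that cluster inference needs neither Gaussian noise, symmetry, smoothness, nor any model of spatial dependence. Up to a vanishing shift, cluster statistics obey a central limit theorem with logarithmic dependence on the number of voxels. This answers the question of Shi et al. (2011) on cluster size inference for both of their statistics.

Three limitations remain. For light-tailed noise, our results place the smallest valid margin for sign flipping only between $n^{-1/2}$ and $n^{-1/4}$, up to logarithms; for maxima the rate is known to be $n^{-1/2}$ [Chernozhukov et al. (2026)]. The constants are not explicit enough to recommend a margin at a given sample size. Finally, the result for TETEL requires neighboring parameters to be equal or separated.

## Supplement: Proofs of the theorems

We use two results from other fields.

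**Fact 1** [Gurel-Gurevich, Nachmias and Sachdeva (2026)]. Consider a connected graph with $k\ge2$ vertices, oriented arbitrarily, with edge weights $c_e>0$. Let $\Pi$ be the orthogonal projection onto the space of vectors $(\sqrt{c_e}\,(\nabla v)_e)_e$, where $v$ ranges over functions on the vertices. Then the matrix $(|\Pi_{ef}|)$ has spectral norm at most $C\log k$.

Loops and parallel edges are harmless. Loops give zero rows, and splitting an edge into parallel edges does not change this norm. The earlier bound $C\log^2k$ [Schild, Rao and Srivastava (2018), Theorem 1.5] would also suffice, at the cost of one more factor $L$ in $\eta$.

**Fact 2** [Valiant (1984)]. For $1\le k\le M$, the statement that at least $k$ of $M$ inputs are true has an AND/OR formula with at most $CM^6$ leaves.

### S.1. Proof of Theorem 2.1

If no path joins the terminals, then $A$ is empty. Otherwise we may assume that the network is connected. By repeating coordinates and changing signs, which preserves (2.1), we may also index the coordinates by the edges. Then $A=\{T>0\}$ and $A^\delta=\{T>-\delta\}$, where

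$$T(x)=\max_{\text{paths}}\ \min_{e\in\text{path}}(x_e-\tau_e)$$

and the maximum is over paths joining the terminals. Put $\lambda=\log(3N)$.

**Lemma S.1.** *For every $\beta>0$ there is a smooth function $F$ such that $|F-T|\le\lambda/\beta$ and*

$$\sum_e|\partial_eF|=1,\qquad\sum_{e,f}|\partial_e\partial_fF|\le C\beta\lambda,\qquad|D^kF[h,\dots,h]|\le C\beta^{k-1}\|h\|_\infty^k\quad(1\le k\le4).$$

*Proof.* Give edge $e$ the conductance $c_e=e^{\beta(x_e-\tau_e)}$. The effective conductance is

$$\mathcal E(x)=\min_v\sum_ec_e(\nabla v)_e^2,$$

where $v$ equals 1 at the first terminal and 0 at the second. Set $F=\beta^{-1}\log\mathcal E$.

The Cauchy–Schwarz inequality along an optimal path gives $\mathcal E\ge e^{\beta T}/N$. For the reverse bound, let $v$ be the indicator of the vertices reachable from the first terminal through edges with $x_e-\tau_e>T$. This $v$ is admissible and gives $\mathcal E\le Ne^{\beta T}$. Hence $|F-T|\le\lambda/\beta$.

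Now fix $x$, let $v$ be the minimizer, and put $a_e=(c_e/\mathcal E)^{1/2}(\nabla v)_e$. Then $|a|=1$. Let $\Pi$ be the projection in Fact 1 for the graph with the two terminals merged, with $\Pi=0$ if only one vertex remains. Its range consists of the weighted gradients of functions vanishing at both terminals, so optimality gives $\Pi a=0$.

For small $h$, put $\Delta=\operatorname{diag}(e^{\beta h_e}-1)$. Then

$$\frac{\mathcal E(x+h)}{\mathcal E(x)}=\min_{w\in\operatorname{ran}\Pi}(a+w)^T(I+\Delta)(a+w)=1+\sum_{j\ge0}a^T\Delta(-\Pi\Delta)^ja,\tag{S.1}$$

since the minimum is attained at $w=-(I+\Pi\Delta\Pi)^{-1}\Pi\Delta a$.

For complex $h$ with $\beta\|h\|_\infty\le1/4$ we have $\|\Delta\|<0.3$. The series is therefore holomorphic there, with modulus below $1/2$. So $F(x+h)-F(x)$ extends holomorphically to this polydisc and is bounded by $\beta^{-1}\log2$. Cauchy's inequality gives the bounds on $D^kF$.

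Expanding the logarithm of (S.1) to second order gives

$$\partial_eF=a_e^2,\qquad\partial_e\partial_fF=\beta\big(a_e^2\,1\{e=f\}-a_e^2a_f^2-2a_e\Pi_{ef}a_f\big).$$

The other two bounds follow from $|a|=1$ and Fact 1. ∎

Take $\beta=4\lambda/\delta$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$, and set $f=\chi(2F/\delta+3/2)$. Then $1_A\le f\le1_{A^\delta}$, and the chain rule gives

$$\sum_{e,e'}|\partial_e\partial_{e'}f|\le\frac{C\lambda^2}{\delta^2},\qquad|D^kf[h,\dots,h]|\le\frac{C\lambda^{k-1}}{\delta^k}\|h\|_\infty^k\quad(1\le k\le4).\tag{S.2}$$

Put $\eta_N=B^2\lambda^{5/2}/(\delta^2\sqrt n)$. We may assume $\eta_N\le1$. It suffices to show that $Ef(S)$, $Ef(Z)$ and $E^*f(S^*)$ agree within $C\eta_N$ in $L^2$. Steps 1 and 2 follow the use of third-moment matching and Stein kernels for maxima [Deng and Zhang (2020), Koike (2021), Chernozhukov et al. (2022)].

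*Step 1: matching three moments.* Let $(Y_i)$ and $(Y_i')$ be sequences of independent vectors such that $Y_i$ and $Y_i'$ have the same moments up to order three. Replace the summands one at a time and use Taylor's formula with (S.2). This gives

$$\Big|Ef\Big(n^{-1/2}\sum Y_i\Big)-Ef\Big(n^{-1/2}\sum Y_i'\Big)\Big|\le\frac{C\lambda^3}{\delta^4n^2}\sum_iE\big(\|Y_i\|_\infty^4+\|Y_i'\|_\infty^4\big).\tag{S.3}$$

*Step 2: changing the third moment.* For $\kappa\ne0$, let $\zeta^\kappa=(\kappa/2)(\Gamma-4/\kappa^2)$, where $\Gamma$ is a gamma variable with shape $4/\kappa^2$ and unit scale. Let $\zeta^0$ be standard normal. The first four moments of $\zeta^\kappa$ are $0$, $1$, $\kappa$ and $3+3\kappa^2/2$. Integration by parts gives

$$E\,\zeta^\kappa\phi(\zeta^\kappa)=E(1+\kappa\zeta^\kappa/2)\phi'(\zeta^\kappa)$$

for smooth $\phi$ with bounded derivative.

Using independent copies, put $S^\kappa=n^{-1/2}\sum\zeta_i^\kappa X_i$ and $U_s=\sqrt s\,S^\kappa+\sqrt{1-s}\,S^0$. Applying the identity to each multiplier yields

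$$\frac d{ds}Ef(U_s)=\frac\kappa4E\sum_{e,e'}\partial_e\partial_{e'}f(U_s)\,\frac1n\sum_i\zeta_i^\kappa X_{ie}X_{ie'}.$$

By symmetrization and the maximal inequality for Rademacher sums,

$$E\max_{e,e'}\Big|\frac1n\sum_i\zeta_i^\kappa X_{ie}X_{ie'}\Big|\le\frac{C\sqrt\lambda}nE\Big\{\sum_i(\zeta_i^\kappa)^2\|X_i\|_\infty^4\Big\}^{1/2}\le CB^2\sqrt{\lambda/n}.$$

With (S.2), this gives

$$|Ef(S^\kappa)-Ef(S^0)|\le C|\kappa|\eta_N.\tag{S.4}$$

Now apply (S.3) to the pairs $(S,S^1)$, $(Z,S^0)$ and $(S^*,S^\kappa)$ with $\kappa=E\xi_1^3$. For $Z$, use independent summands $Z_i\sim N(0,\operatorname{Cov}X_i)$, which satisfy $E\|Z_i\|_\infty^4\le C\lambda^2E\|X_i\|_\infty^4$. Each of the three errors is at most $C\eta_N^2$. Together with (S.4), this shows that $Ef(S)$, $Ef(Z)$ and the unconditional mean $Ef(S^*)$ agree within $C\eta_N$.

*Step 3: conditioning on the data.* Let $\Psi=E^*f(S^*)$, and let $\Psi_i$ be the same quantity with $X_i$ replaced by 0. Since $E\xi_i=0$, Taylor's formula gives $|\Psi-\Psi_i|\le C\lambda\|X_i\|_\infty^2/(\delta^2n)$. By the Efron–Stein inequality,

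$$\operatorname{Var}\Psi\le\sum_iE(\Psi-\Psi_i)^2\le C\eta_N^2.$$

This completes the proof. ∎

### S.2. Proof of Theorem 2.2

**Lemma S.2.** *Let $H\ge1$ and $c>0$. There is a network with $\log(3N)\le C\log(3mH/\delta)$ such that, whenever $\|x\|_\infty\le H$,*

$$W(\varphi(x))\ge c\ \Rightarrow\ x\in A,\qquad x\in A^{\delta/(5\sqrt q)}\ \Rightarrow\ W(\varphi(x)+\delta)\ge c.$$

*Proof.* Call a quantity *polynomial* if it is at most $(3mH/\delta)^C$. Put $t=\varphi(x)$, $\epsilon=\delta/5$ and $\epsilon'=\epsilon/\sqrt q$.

*Discretization.* Let $\mathcal G=\epsilon'\mathbb Z^q\cap[-H-1,H+1]^q$. For $j=1,2$, let $s_j(d)$ be the smallest nonnegative multiple of $\epsilon$ that is at least

$$\epsilon+\max\{\varphi_d(z):z\in\mathcal G,\ \|x(d)-z\|_\infty<j\epsilon'\}.$$

The maximum is within $j\epsilon$ of $t(d)$. Hence, with $H'=\sqrt qH+3$,

$$t\le s_1\le s_2\le H',\qquad s_2\le t+4\epsilon\ \text{ wherever }s_2>0.\tag{S.5}$$

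For $h\ge0$, the event $\{s_j(d)>h\}$ is the union of the cubes $\{\|x(d)-z\|_\infty<j\epsilon'\}$ over those $z\in\mathcal G$ with $\varphi_d(z)+\epsilon>\epsilon\lfloor h/\epsilon\rfloor$. A cube is represented by $2q$ edges in series, and a union by a parallel connection. So $\{s_1(d)>h\}$ has a polynomial network. Lowering its thresholds by $\epsilon'$ turns it into $\{s_2(d)>h\}$.

We build the rest of the network from these pieces, writing $s$ for the discretized image. The original network then evaluates an event at $s=s_1$, and the lowered network evaluates the same event at $s=s_2$.

*Connectivity and counting.* Replace each edge $\{v,v'\}$ of the voxel graph by the networks for $\{s(v)>h\}$ and $\{s(v')>h\}$ in series. With terminals $d\ne d'$, the result represents $\{d'\in\mathcal C_h(d;s)\}$. For $d'=d$, this event is just $\{s(d)>h\}$.

An AND/OR formula is a series–parallel network. By Fact 2 and substitution, $\{|\mathcal C_h(d;s)|\ge k\}$ therefore has a polynomial network. For the extent, take $h=u$ and $k=\lceil c\rceil$, and connect these networks in parallel over $d$. The two implications follow from (S.5).

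*Mass and TFCE.* For integers $0\le l\le H'/\epsilon$, let $I_l=[l\epsilon,(l+1)\epsilon)\cap(u,\infty)$. For the mass, $W(s)$ is the maximum over $d$ of

$$\sum_{l}\sum_{d'}|I_l|\,1\{d'\in\mathcal C_u(d;s),\ s(d')>l\epsilon\}.$$

For TFCE, it is the maximum over $d$ of

$$\sum_l\sum_{k=1}^m\{k^a-(k-1)^a\}\Big(\int_{I_l}h^b\,dh\Big)1\{|\mathcal C_{l\epsilon}(d;s)|\ge k\}.$$

Both sums have the form $\sum_{k\le M}w_k1_{E_{d,k}}$, where $M$ is polynomial, $w_k\ge0$, and each $E_{d,k}$ has a polynomial network. Put $\vartheta=\epsilon/(2H')$ and $n_k=\lceil M\min(w_k,c)/(\vartheta c)\rceil$, and define

$$A=\bigcup_d\Big\{\sum_kn_k1_{E_{d,k}}\ge M/\vartheta\Big\}.$$

Since $\sum n_k$ is polynomial, Fact 2 with repeated inputs gives a polynomial network for $A$.

If $W(t)\ge c$, then $W(s_1)\ge c$, so $x\in A$. Conversely, let $x\in A^{\epsilon'}$. The inequality $n_k\le Mw_k/(\vartheta c)+1$ gives $W(s_2)\ge(1-\vartheta)c$. Both statistics satisfy $W(\varrho s)\ge\varrho W(s)$ for $\varrho\ge1$. By (S.5), $(1+2\vartheta)s_2\le t+\delta$ wherever $s_2>0$. Hence

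$$W(t+\delta)\ge(1+2\vartheta)(1-\vartheta)c\ge c.$$

This proves the lemma. ∎

To prove the theorem, we may assume $c>0$ and $\eta\le1$, so that $B/\delta\le n^{1/4}$. Take $H=nB\sqrt{mq}$. Then $\log(3N)\le CL$. By Chebyshev's inequality, each of the three laws gives $\{\|x\|_\infty>H\}$ a probability with mean at most $n^{-2}$, and hence with $L^2$ norm at most $1/n\le\eta$. Lemma S.2 and Theorem 2.1 now give the result. For strict inequalities, apply it to $c'\downarrow c$. ∎

### S.3. Proof of Theorem 2.3

We may assume $\alpha+2\varepsilon<1$. Put $Y=W_0(\varphi(S)+\delta/3)$, and let $c_0$ be the smallest number with $P(Y>c_0)\le\alpha+2\varepsilon$. Then $P(Y\ge c_0)\ge\alpha+2\varepsilon$.

Apply Theorem 2.2 on $\mathcal D_0$ to $\varphi+\delta/3$, with margin $\delta/3$. By Chebyshev's inequality, outside an event of probability $C\eta^{2/3}$,

$$P^*\{W_0(\varphi(S^*)+2\delta/3)\ge c_0\}\ge\alpha+2\varepsilon-\eta^{2/3}.$$

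On the event in (C), it follows that $P^*\{W(t^*+\delta)\ge c_0\}\ge\alpha+\varepsilon$, so $\hat c\ge c_0$. On the same event, $W_0(t)\le Y$. Therefore $P(W_0(t)>\hat c)\le P(Y>c_0)+C\varepsilon$, which proves (a).

The bound $\hat c\ge c_0$ used only the second half of (C). Repeating it with $\mathcal D$ in place of $\mathcal D_0$ gives the lower bound in (b). For the upper bound, let $c=c(\alpha-\varepsilon,2\delta)$. By (C) and Theorem 2.2, outside an event of probability $C\varepsilon$,

$$P^*\{W(t^*+\delta)>c\}\le P^*\{W(\varphi(S^*)+4\delta/3)>c\}+\gamma\le P\{W(\varphi(S)+2\delta)>c\}+\varepsilon\le\alpha .$$

Hence $\hat c\le c$. ∎

### S.4. Proof of Theorem 2.4

We may assume that the ratio in the theorem is below a small constant. Then $L^5/n$ is small and $n$ is large. Put $\rho=(L/n)^{1/2}$ and $\tau=(n\rho^3)^{1/2}=(L^3/n)^{1/4}$. All bounds below are uniform in $d$.

*Step 1: a good event.* Let $M_i=1+\sum_{d'\in N(d)\cup\{d\}}M_i(d')$. By (A1), $\max_{i,d}M_i\le CL$ with probability at least $1-1/n$. Truncate at this level and apply Bernstein's inequality. An average of independent terms bounded by $M_i^k$, $k\le3$, then differs from its mean by at most $C(\rho+L^{k+1}/n)$. This holds simultaneously for any $Cmn^p$ prescribed averages, with probability at least $1-C/n$. The bound is $O(\rho)$ for $k\le2$ and $O(1)$ for $k=3$.

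Apply this to $M_i^3$, to $g$ on a $1/n$-net of $\Theta$, and to the Jacobians and neighborhood cross-products of $g$ at the true parameters. By the Lipschitz bound in (A1), $\sup_\theta|\bar g-\bar Eg|\le C\rho$. On the resulting event,

$$\begin{gathered}\max_iM_i\le CL,\qquad n^{-1}\sum_iM_i^3\le C,\qquad|\bar g(\theta)|\ge|\theta-\theta_0|/K-C\rho,\\ |\bar g(\theta_0)|+\|\partial_\theta\bar g(\theta_0)-D\|+\Big\|n^{-1}\sum_{i\le n}g_i(\theta_0)g_i(\theta_0)^T-V\Big\|\le C\rho .\end{gathered}\tag{S.6}$$

By (A1) and (A2), the eigenvalues of $V$ and $D^TD$ lie between positive constants. Step 2 is deterministic and uses only these facts.

*Step 2: expansion of the likelihood.* Let $\langle\cdot\rangle$ denote the average over $i\le n+1$, so that $\langle g\rangle=(n-a_n)\bar g/(n+1)$. Put $w_i=\{(n+1)\hat p_i\}^{1/2}-1$. The inequality $\log x\le2(\sqrt x-1)$ gives $\langle w^2\rangle=-2\langle w\rangle\le\ell$. Since $\langle(1+w)^2g\rangle=0$, for every $\theta$ we have

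$$|\bar g(\theta)|\le C\big\{\langle w^2\rangle^{1/2}\langle|g|^2\rangle^{1/2}+\langle w^2\rangle\max_i|g_i|\big\}\le C\{\sqrt{\ell(\theta)}+L\ell(\theta)\}.\tag{S.7}$$

Now let $|\theta-\theta_0|=O(\rho)$. Then

$$\langle g\rangle=\bar g(\theta_0)+D(\theta-\theta_0)+O(\rho^2),\qquad\langle gg^T\rangle=V+O(\rho).$$

For $|v|=O(\rho)$ we have $\max_i|v^Tg_i|=O(L\rho)\le1$, and hence

$$\langle e^{v^Tg}\rangle=1+v^T\langle g\rangle+\tfrac12v^TVv+O(\rho^3).$$

This convex function of $v$ exceeds its value at 0 on a sphere whose radius is a large multiple of $\rho$. It therefore has a minimizer $\hat v$ inside the sphere, and $\hat p_i\propto e^{\hat v^Tg_i}$. The first-order condition gives $\hat v=-V^{-1}\langle g\rangle+O(\rho^2)$. Since $\ell=\log\langle e^{\hat v^Tg}\rangle-\hat v^T\langle g\rangle$,

$$\begin{aligned}2\ell(\theta)&=|V^{-1/2}\{\bar g(\theta_0)+D(\theta-\theta_0)\}|^2+O(\rho^3)\\&=Q_0+|\Sigma^{-1/2}(\theta-\tilde\theta)|^2+O(\rho^3).\end{aligned}\tag{S.8}$$

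Here $\tilde\theta=\theta_0-G\bar g(\theta_0)$, and $Q_0$ does not depend on $\theta$.

In particular, $\ell(\theta_0)=O(\rho^2)$. By (S.7) and (S.6), every $\theta$ with $\ell(\theta)\le\ell(\theta_0)$ lies within $C\rho$ of $\theta_0$. So (S.8) governs the unrestricted minimum and, at a null voxel, the restricted minimum. Minimizing the quadratic gives

$$\hat\theta=\tilde\theta+O(\rho^{3/2}),\qquad t(d)=|J(d)U(d)|+O(\tau)\quad\text{for }d\in\mathcal D_0,\tag{S.9}$$

where $U(d)=\sqrt n\,\bar g(\theta_0(d))=O(\sqrt L)$. The first relation holds at every voxel.

*Step 3: the second stage.* If $d'\in N(d)\setminus N_0(d)$, then (S.6) and (S.7) give $\ell(\hat\theta(d');d)\ge1/(CL)$. Hence $\omega(d';d)\le1/n$.

If $d'\in N_0(d)$, then (S.8) and (S.9) give

$$\big[2(n+1)\{\ell(\hat\theta(d');d)-\ell(\hat\theta(d);d)\}\big]^{1/2}=\big|\Sigma(d)^{-1/2}[G(d')U(d')-G(d)U(d)]\big|+O(\tau).$$

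The map $x\mapsto e^{-x^2/C_n}$ has a bounded Lipschitz constant, so $\omega(d';d)=\omega_{d'}(U)+O(\tau)$.

The pooled means, Jacobians and second moments are linear or quadratic in weights that lie in $[0,1]$. By Step 1 and (A3), the pooled functions therefore satisfy (S.6) at the realized weights, with the matrices $D$ and $V$ of the function pooled over $N_0(d)$. Apply Step 2 to them. Since $J_\omega$ is bounded and Lipschitz in $\omega$ by (A3),

$$t(d)=\psi_d(U)+O(\sqrt L\,\tau)\quad\text{for }d\in\mathcal D_0.\tag{S.10}$$

*Step 4: the resampled image.* On the good event, $N_0(d)$ is estimated correctly and all estimated matrices have error $O(\rho)$. Let $U^*$ be $\hat U^*$ with $\theta_0$ in place of $\hat\theta$. The summands differ by at most $C\rho M_i|\xi_i|$. The sub-Gaussian tail bound shows that, with $P^*$-probability at least $1-1/n$,

$$\max_d|U^*(d)|\le C\sqrt L,\qquad\max_d|\hat U^*(d)-U^*(d)|\le C\sqrt L\,\rho .$$

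In that case

$$t^*(d)=\psi_d(U^*)+O(L\rho)\quad\text{for all }d.\tag{S.11}$$

The errors in (S.10) and (S.11) are $O((L^5/n)^{1/4})$, which is at most $\delta/3$.

*Step 5: condition (C).* For AETEL, take $X_i(d)=J(d)g(z_i(d),\theta_0(d))$ and $\varphi_d(y)=|y|$. Then (2.1) holds with $B=CB_g$.

For TETEL, let $\mathcal P$ be the projection onto a centered ball of radius $C\sqrt L$ containing the arguments of $\psi_d$ in (S.10) and (S.11). On this ball, $\psi_d$ has Lipschitz constant at most $\Lambda=C\sqrt L$. Take

$$X_i(d)=\Lambda\,\big(g(z_i(d'),\theta_0(d'))\big)_{d'\in N_0(d)},\qquad\varphi_d(y)=\psi_d(\mathcal P(y/\Lambda)),$$

padding with zeros to a common dimension. Then (2.1) holds with $B=C\sqrt L\,B_g$.

In both cases (C) holds with $\gamma=C/n$, and Theorem 2.3 completes the proof. ∎

### S.5. Proof of Theorem 3.1

Let $\mathcal D$ consist of $n$ nonadjacent strips of size $2\times k$, with $k=n^2$. Call one row of each strip its *spine*, and the voxels of the other row its *teeth*. Let the image $Y_i$ be constant along each spine. Let its values on the different spines and teeth be i.i.d. with mean 0 and variance 1.

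Let $\pi$ be the probability that $S>u$ at a given tooth. Let $\pi^*$ be the probability, given the multipliers, that $S^*+\delta>u$ there. In each case we show that $\pi\to1-\Phi(u)$ and that, for some $c>0$,

$$P(\pi^*\le\pi-3cn^{-1/2})\to1.\tag{S.12}$$

*(a)* We use a rare-event perturbation in the manner of Bahadur and Savage (1956). Let $Y_i$ take the values $\pm1$. Choose $\kappa\to0$ so slowly that $\delta+n^{-1/2}=o(s)$, where $s=\kappa^{3/4}n^{-1/4}$. With independent Bernoulli$(\kappa/n)$ variables $I_i$, set

$$X_i(d)=Y_i(d)+(n/\kappa)^{1/4}(\kappa/n-I_i).$$

The second term is centered and has $L^4$ norm at most 1, so (2.1) holds with $B=2$. All the $I_i$ vanish with probability at least $1-\kappa$, and we condition on this event throughout. The perturbation then adds $s$ to $S$ and $sn^{-1}\sum\xi_i$ to $S^*$. The Berry–Esseen theorem gives

$$\pi=1-\Phi(u-s)+O(n^{-1/2}),\qquad\pi^*=1-\Phi(u)+O_P(\delta+n^{-1/2}).$$

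This implies (S.12).

*(b)* Let $X_i=Y_i$ have centered unit exponential values. The Edgeworth expansion [Feller (1971), Section XVI.4] gives

$$\pi=1-\Phi(u)+\frac{(u^2-1)\Phi'(u)}{3\sqrt n}+o(n^{-1/2}).$$

With probability tending to one, $|\sum\xi_i|\le n^{3/4}$. Pair positive with negative signs. The pairs contribute i.i.d. symmetric variables with a density. By the same expansion, the distribution function of their normalized sum is uniformly within $o(n^{-1/2})$ of a Gaussian one. That Gaussian distribution function has a bounded third derivative, so replacing the unpaired terms by Gaussian terms costs $O(n^{3/4}n^{-3/2})$. Hence $\pi^*=1-\Phi(u)+o(n^{-1/2})$, which implies (S.12).

*Conclusion.* Given the multipliers, the teeth are independent. By Hoeffding's inequality, the proportions of exceeding teeth in every strip are within $cn^{-1/2}$ of $\pi$ for $S$, and of $\pi^*$ for $S^*+\delta$, except with probability $4ne^{-2c^2n}$. With probability tending to one, $S$ also exceeds $u$ on some spine. Therefore, with probability tending to one,

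$$W(S)\ge k(1+\pi-cn^{-1/2}),\qquad W(S^*+\delta)\le k(1+\pi-2cn^{-1/2}).$$

By Markov's inequality, the second bound also holds for $\hat c$ with probability tending to one. So $P(W(S)>\hat c)\to1$. ∎

### S.6. Proof of Theorem 3.2

Write $Z=Y+\sigma Z'$, where $Y$ is centered Gaussian and $Z'$ is an independent standard Gaussian image. With probability at least $1-1/n$, $\max_d|Y(d)|\le C\sqrt L$. Given such a $Y$, the voxels are independent, and

$$P\{\varphi_d(Z(d))\le u+\delta\mid\varphi_d(Z(d))>u-\delta,\ Y\}\le C\delta\sqrt L,$$

where $C$ may depend on $u$ and $\sigma$. For $\varphi_d(y)=y$, this holds because the standard normal hazard at $x$ is at most $1+|x|$. For $\varphi_d(y)=|y|$, the shell has probability $O(\delta)$, and the probability of the conditioning event is bounded below by Anderson's inequality.

Condition also on the set $\{\varphi(Z)>u-\delta\}$. If it contains a connected set of $j$ null voxels, select one by a fixed rule. A union bound over its voxels gives, for $j\le k_n$,

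$$P\{W_0(\varphi(Z)+\delta)\ge j\}-P\{W_0(\varphi(Z)-\delta)\ge j\}\le Ck_n\delta\sqrt L+1/n=o(1).\tag{S.13}$$

Fix $\alpha'\in(\alpha,1)$, and let $c$ be the smallest integer with $P\{W_0(\varphi(Z))>c\}\le\alpha'$. Then $c+1\le k_n$. By (C), Theorem 2.2 and (S.13),

$$P\{W_0(t)>c\}\le P\{W_0(\varphi(Z)+\delta)\ge c+1\}+o(1)\le\alpha'+o(1)$$

and

$$P^*\{W(t^*)\ge c\}\ge P\{W_0(\varphi(Z)-\delta)\ge c\}-o_P(1)\ge\alpha'-o_P(1).$$

By the second bound, the critical value with zero margin is at least $c$ with probability tending to one. The first bound then gives $\limsup\mathrm{FWER}\le\alpha'$. Let $\alpha'\downarrow\alpha$. ∎
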